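# Unfolding and Clause Deletion Are Complete after One Rewriting of the Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nienhuys-Cheng and de Wolf proved that unfolding, clause deletion and subsumption together reach every tautology-free definite program implied by a given program $T$, and that the first two rules alone do not. We show that over a finite language the first two rules do suffice, provided $T$ is rewritten once, independently of the target and the examples.

If the language has a function symbol of arity at least two and $T$ implies a non-ground atom, it is enough to add linearly many redundant clauses in the same language. The targets are then reached up to subsume-equivalence of clauses. Both conditions are necessary whenever $T$ has a non-empty least Herbrand model and some binary predicate symbol occurs in none of its clause bodies.

For arbitrary $T$, one new predicate symbol suffices, together with one binary function symbol if the language has none of arity at least two. With these symbols we can also drop the assumption that the target is implied by $T$: on the old atoms, we reach exactly the recursively enumerable subsets of the least Herbrand model of $T$. This covers every solvable instance of the original specialization problem of Boström and Idestam-Almquist. In general, no sound and effective method with an example-independent search space covers all these instances without new symbols.

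**Keywords:** inductive logic programming, program specialization, unfolding, subsumption, SLD-resolution, completeness.

## 1 Introduction

In the *specialization problem* we are given a definite program $T$ and two possibly infinite sets of ground atoms: the positive examples $E^+$, all implied by $T$, and the negative examples $E^-$. A program is *correct* if it implies every positive example and no negative one. Boström and Idestam-Almquist [BI94] asked for a correct program $T'$ whose least Herbrand model $M_{T'}$ is contained in $M_T$. We call this the *original problem*. Their method, known as UD₁-specialization, has two rules: replace a clause by its resolvents upon one body atom (*unfolding*), and delete a clause.

Nienhuys-Cheng and de Wolf [NW96a] studied a *restated problem*, in which some correct program is assumed to be implied by $T$. They showed that UD₁-specialization is incomplete even then, and stays so if unfolded clauses are kept. They therefore added a third rule, which introduces any clause subsumed by a clause of the program.

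> **The UDS theorem** ([NW96a, Theorem 4]; see also [NW96b, NW97]). If $T'$ contains no tautologies, then $T\models T'$ iff $T'$ can be obtained from $T$ by unfolding (keeping the unfolded clause), clause deletion and subsumption.

To our knowledge this is still the strongest completeness theorem for specialization by unfolding. It has two limitations.

- Subsumption can be applied in infinitely many ways, and the proof uses it to write down each target clause. The rule can be cut into elementary steps, as in the refinement operator for theories of [NW97], but those steps then remain part of the search.
- The target must be implied by $T$. Section 7 shows that this prevents something as simple as specializing the relation $m\le n$ to the relation $n=2m$.

Our starting point is that the reach of unfolding depends on how a program is written. Take $T=\{P(x)\}$ with target $\{P(f(x))\}$, the example used in [NW96a] to show the need for subsumption. Nothing in $T$ can be unfolded. But $T$ is logically equivalent to

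$$\{P(x),\ (P(f(x))\leftarrow P(x))\},$$

and unfolding the second clause produces $P(f(x))$. Here the redundant clause was chosen to fit the target. We ask whether one finite set of redundant clauses can serve *all* targets, however many variables and body atoms they have.

After the definitions in Section 2, the paper proceeds as follows. All languages are finite.

1. Section 3 gives a finite program from which unfolding generates all clauses subsumed by a given one-variable atom. It needs a function symbol of arity at least two.
2. Section 4 proves the main theorem. If there is such a function symbol and $T$ implies a non-ground atom, then UD₁-specialization from one fixed program equivalent to $T$ reaches all targets of the UDS theorem, up to subsume-equivalence.
3. Section 5 shows that both conditions are necessary when $M_T\ne\emptyset$ and some binary predicate symbol occurs in no body of $T$.
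4. Section 6 treats arbitrary programs, using one new predicate symbol and at most one new function symbol.
5. Section 7 shows that the same symbols make UD₁-specialization complete for the original problem. Section 8 shows that this is in general impossible without new symbols.
6. Section 9 relates the constructions to earlier work.

## 2 Unfolding and subsumption

A *language* $L$ is a finite set of predicate and function symbols, containing a constant $a$. Constants are function symbols of arity 0, and $B_L$ is the set of ground atoms of $L$. A *clause* is a definite program clause $A\leftarrow\bar B$, where $\bar B$ is a possibly empty sequence of atoms. We identify variants. A *program* is a finite set of clauses.

**Definition 1** We write $D\subseteq C$ if $D$ and $C$ have the same head and each body atom of $D$ is a body atom of $C$. If $D\theta\subseteq C$ for some $\theta$, then $D$ *subsumes* $C$. Clauses that subsume each other are *subsume-equivalent*. ◇

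Subsume-equivalent clauses are logically equivalent. The next definition collects the operations of [NW96a].

**Definition 2** Let $C=A\leftarrow B_1,\dots,B_n$ and $D=A'\leftarrow\bar B'$ be standardized apart, and let $\theta$ be an mgu of $B_i$ and $A'$. The *resolvent of $C$ with $D$ upon $B_i$* is
$$(A\leftarrow B_1,\dots,B_{i-1},\bar B',B_{i+1},\dots,B_n)\theta .$$
For $C\in T$, let $U$ be the set of all resolvents of $C$ upon $B_i$ with clauses of $T$. A *type 1 unfolding* turns $T$ into $(T\setminus\{C\})\cup U$, and a *type 2 unfolding* turns it into $T\cup U$.

A *UD₁-specialization* of $T$ is a program obtained from $T$ by finitely many type 1 unfoldings and clause deletions. *UD₂-specializations* use type 2 instead. *UDS-specializations* use type 2 and may also add subsumed clauses. ◇

Each of these three classes is contained in the next, and $T$ implies all its UDS-specializations. Below, "unfolding" without qualification means type 1. We use the subsumption theorem for SLD-resolution [NW96a, Theorem 3] in the following form.

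**Theorem 1 (Subsumption theorem)** *If $T\models C$ and $C$ is not a tautology, then there are clauses $D_0,\dots,D_n$ such that $D_0\in T$, each $D_j$ with $j\ge1$ is a resolvent of $D_{j-1}$ with a clause of $T$, and $D_n$ subsumes $C$.*

Finally, any set $J$ of atoms, ground or not, can be regarded as an interpretation. Its domain is the set of all terms, including those with variables, and its true atoms are the members of $J$. Such a $J$ is a model of a clause iff every instance of the clause with body in $J$ has its head in $J$.

## 3 Generating clauses by unfolding

Unfolding removes the unfolded clause, so we must take care not to lose clauses that are needed later.

**Definition 3** A clause $C$ is *obtainable* from a program $S$ if every program $\Pi\supseteq S$ has a UD₁-specialization containing $\Pi\cup\{C\}$. ◇

The members of $S$ are obtainable. If every clause of $T'$ is obtainable from $S$, then $T'$ is a UD₁-specialization of $S$: add the clauses of $T'$ one after another, and delete everything else.

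**Lemma 1** *Let $C_1$ and $C_2$ be obtainable from $S$, and let $C$ be the resolvent of $C_1$ with $C_2$ upon $B$. If $S$ contains a clause $A\leftarrow A$ such that $B$ is an instance of $A$, then $C$ is obtainable from $S$.*

**Proof** Given $\Pi\supseteq S$, pass to a UD₁-specialization containing $\Pi\cup\{C_1,C_2\}$, and unfold $C_1$ upon $B$. The resolvent with $C_2$ is $C$. The resolvent with $A\leftarrow A$ is $C_1$ itself, so no clause is lost. □

In this section and the next, $L$ contains a function symbol $f$ of arity at least two. We write
$$[s,t]=f(s,t,a,\dots,a),\qquad [t]=t,\qquad [t_1,t_2,\dots,t_k]=[t_1,[t_2,\dots,t_k]].$$

Let $N(x)$ be any atom in which $x$ occurs and no other variable does, and let $N(t)$ be the result of substituting $t$ for $x$. Thus $N$ need not be a predicate symbol: $N(x)$ could be $\mathit{Append}(\mathit{nil},x,x)$. The atoms $N(s)$ and $N(t)$ have the same unifiers as $s$ and $t$.

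**Definition 4** The *generator* $G(N)$ consists of the following clauses, where $g$ ranges over the function symbols of $L$, $P$ ranges over its predicate symbols, and $k\ge0$ is the arity of the symbol.

$$\begin{aligned}
G_0&=N(x)\leftarrow N(x)\\
G_1&=N(x)\\
G_2&=N([x,y])\leftarrow N(y)\\
G_3&=N([x,x])\leftarrow N(x)\\
G_4&=N([x,z])\leftarrow N([[x,y],z])\\
G_5&=N([y,z])\leftarrow N([[x,y],z])\\
G_6&=N(x)\leftarrow N([x,y])\\
G_g&=N([g(x_1,\dots,x_k),z])\leftarrow N([x_1,\dots,x_k,z])\\
G_P&=N(z)\leftarrow N([x_1,\dots,x_k,z]),\,P(x_1,\dots,x_k)
\end{aligned}$$
◇

These clauses use the argument of $N$ as a stack. The clause $G_2$ pushes a new variable, and $G_3,G_4,G_5$ copy an entry to the top. The clause $G_g$ builds a term from the top entries, and $G_P$ turns the top entries into a body atom.

**Lemma 2** *Every clause of $L$ of the form $N(t)\leftarrow B_1,\dots,B_m$ is obtainable from $G(N)$.*

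**Proof** Let $E=N(s)\leftarrow N(u),\bar F$ be in $G(N)$. Suppose $N(u\sigma)\leftarrow\bar B$ is obtainable and standardized apart from $E$, where $\sigma$ acts only on the variables of $u$. Then $\sigma$ is an mgu of $u$ and $u\sigma$. By Lemma 1, using $G_0$, the clause $N(s\sigma)\leftarrow\bar B,\bar F\sigma$ is obtainable. We call this *applying* $E$. It leaves $\bar B$ unchanged.

Let $z_1,\dots,z_n$ be the variables of the required clause, let $z_0$ be another variable, and put $s_0=[z_1,\dots,z_n,z_0]$. Starting from $G_1$ and applying $G_2$ $n$ times, we obtain the unit clause $N(s_0)$. A *stack* is a term $s=[w_1,\dots,w_r,z_1,\dots,z_n,z_0]$ with $r\ge0$.

*Claim.* Let $s$ be a stack and $u$ a term with variables among $z_1,\dots,z_n$. If $N(s)\leftarrow\bar B$ is obtainable, then so is $N([u,s])\leftarrow\bar B$.

We call this *pushing* $u$, and prove it by induction on $u$.

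- Let $u=z_i$. Applying $G_3$ changes the head to $N([s,s])$. Applying $G_5$ $r+i-1$ times gives $N([[z_i,\dots,z_n,z_0],s])$. Then $G_4$ gives $N([z_i,s])$.
- Let $u=g(u_1,\dots,u_k)$ with $k\ge0$. Pushing a term onto a stack gives a stack, so by induction we can push $u_k,\dots,u_1$. The head is then $N([u_1,\dots,u_k,s])$, and $G_g$ gives $N([u,s])$.

Now suppose $N(s_0)\leftarrow B_1,\dots,B_{j-1}$ is obtainable, and $B_j=P(u_1,\dots,u_k)$. Pushing $u_k,\dots,u_1$ and applying $G_P$ gives $N(s_0)\leftarrow B_1,\dots,B_j$. After doing this for $j=1,\dots,m$, we push $t$ and apply $G_6$. □

## 4 Completeness without subsumption

We now connect the generator to the clauses of $T$. Assign distinct ground terms $\#P$ to the predicate symbols. The *code* of an atom $A=P(t_1,\dots,t_k)$ is the term
$$\widehat A=[\#P,t_1,\dots,t_k,a].$$
Coding is injective and commutes with substitution. Hence two codes have the same unifiers as the atoms they code.

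Suppose $T$ implies a non-ground atom. Replacing all variables of that atom by $x$ gives an atom $N(x)$ as in Section 3, with $T\models N(x)$.

**Definition 5** For $C=A\leftarrow\bar B$, let $C^+=A\leftarrow\bar B,N(\widehat A)$. We put
$$T^*=T\cup\{C^+\mid C\in T\}\cup G(N).$$
◇

Each $C^+$ is subsumed by $C$, and each clause of $G(N)$ is subsumed by $N(x)$. So $T^*$ is a program in $L$ that is logically equivalent to $T$. It has at most $2|T|+|L|+7$ clauses.

**Theorem 2** *Let $L$ contain a function symbol of arity at least two, and let $T$ be a program in $L$ that implies a non-ground atom of $L$. Let $T'$ be a program in $L$ without tautologies. Then $T\models T'$ iff $T'$ is a UD₁-specialization of $T^*$, up to subsume-equivalence of its clauses.*

**Proof**

⇒: Let $C=A'\leftarrow\bar B'$ be in $T'$. It suffices to show that some clause subsume-equivalent to $C$ is obtainable from $T^*$. Take $D_0,\dots,D_n$ as in Theorem 1.

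We first show that $D_n^+$ is obtainable. Let $\Pi\supseteq T^*$, and choose a ground term $u$ that does not occur in $\Pi$. Let $F_j$ be $D_j^+$ with the atom $N(u)$ appended to its body. No $F_j$ belongs to $\Pi$, so unfolding an $F_j$ removes no clause of $\Pi$.

By Lemma 2, the clause $N(x)\leftarrow N(x),N(u)$ is obtainable. Resolving $D_0^+\in T^*$ with it, upon the last body atom of $D_0^+$, gives $F_0$. By Lemma 1 we can therefore pass from $\Pi$ to a program containing $\Pi\cup\{F_0\}$.

Suppose the current program contains $\Pi\cup\{F_{j-1}\}$. The clause of $T$ used to derive $D_j$ from $D_{j-1}$ is still present. Unfolding $F_{j-1}$ upon the atom selected in that step produces $F_j$, because coding commutes with substitution. Having reached $F_n$, we unfold it upon $N(u)$. The resolvent with $G_1$ is $D_n^+$, which is therefore obtainable.

Now write $D_n=A\leftarrow\bar B$, standardized apart from $C$. Let $D_n\theta\subseteq C$, where $\theta$ acts only on the variables of $D_n$. The restriction $\eta$ of $\theta$ to the variables of $A$ is an mgu of $\widehat A$ and $\widehat{A'}$. By Lemma 2, $N(\widehat{A'})\leftarrow\bar B'$ is obtainable. Resolving $D_n^+$ with it upon $N(\widehat A)$ gives
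$$C'=A'\leftarrow\bar B\eta,\bar B',$$
which is obtainable by Lemma 1. Clearly $C\subseteq C'$. Since $\theta$ fixes the variables of $C$, we have $\bar B\eta\theta=\bar B\theta$, and so $C'\theta\subseteq C$. Thus $C$ and $C'$ are subsume-equivalent.

⇐: $T$ implies $T^*$, and hence every UD₁-specialization of $T^*$. Replacing clauses by subsume-equivalent ones preserves this. □

**Corollary 1** *Let $L$ and $T$ be as in Theorem 2, and let $E^+,E^-\subseteq B_L$. If $T$ implies a correct program in $L$, then some UD₁-specialization of $T^*$ is correct.*

**Proof** Remove the tautologies from the correct program and apply Theorem 2. □

The program $T^*$ is itself a UDS-specialization of $T$. Indeed, by Theorem 1, type 2 unfolding produces a clause subsuming $N(x)$, after which subsumption and deletion give $T^*$. So under its hypotheses, Theorem 2 says that all subsumption steps in the UDS theorem can be traded for a fixed finite set of them, taken before any example is seen.

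Many familiar programs imply a non-ground atom, including the usual ones for appending lists, list membership and addition. The need for subsumption is explained in [NW96a, Section 10] by *ambivalent leaves*, whose computed answer covers both a positive and a negative example. Such an answer is non-ground, so every program with an ambivalent leaf satisfies our condition on $T$.

## 5 The two conditions are necessary

We next ask when any finite set of redundant clauses can do the work of $T^*$. To make the negative answer stronger, we allow type 2 unfolding and require only logical equivalence with the target.

**Definition 6** A program $S$ in $L$ is a *basis* for $T$ if $T\models S$, and every program in $L$ implied by $T$ is logically equivalent to a UD₂-specialization of $S$. ◇

We describe the clauses that unfolding can produce by means of proof trees.

**Definition 7** An *$S$-tree* is a finite ordered tree in which some leaves, other than the root, are *open*. Every non-open node $v$ carries a clause $E_v\in S$ with as many body atoms as $v$ has children. The *family* of such a node consists of the node and its children.

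A *labelling* assigns an atom to every node, such that for each non-open $v$, the clause with the label of $v$ as head and the labels of its children as body is an instance of $E_v$. The *yield* of a labelling is the clause with the label of the root as head and the labels of the open leaves, from left to right, as body. ◇

**Lemma 3** *If $D$ belongs to a UD₂-specialization of $S$, then there is an $S$-tree whose yields are exactly the instances of $D$.*

**Proof** We use induction on the derivation of $D$. For $D\in S$, take a root carrying $D$, all of whose children are open.

Let $D$ be the resolvent of $D_1=A\leftarrow B_1,\dots,B_n$ with $D_2=A'\leftarrow\bar B'$ upon $B_i$. By the definition of an mgu, the instances of $D$ are exactly the clauses
$$(A\leftarrow B_1,\dots,B_{i-1},\bar B',B_{i+1},\dots,B_n)\sigma\quad\text{with }B_i\sigma=A'\sigma .$$
Since $D_1$ and $D_2$ share no variables, these are the yields of the tree obtained by putting the tree for $D_2$ in place of the $i$-th open leaf of the tree for $D_1$. □

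**Theorem 3** *Let $T$ be a program in $L$ with $M_T\ne\emptyset$, and suppose some binary predicate symbol $R$ of $L$ occurs in no body of $T$. Then $T$ has a basis iff $L$ contains a function symbol of arity at least two and $T$ implies a non-ground atom of $L$.*

**Proof**

⇒: Let $S$ be a basis, and suppose one of the two conditions fails. Fix $A\in M_T$. In each case below we choose a non-empty sequence $\bar B$ of non-ground atoms and put $C=A\leftarrow\bar B$. Since $T\models C$, some UD₂-specialization $T''$ of $S$ is logically equivalent to $C$.

The set $\bar B$, regarded as an interpretation, falsifies $C$. So some $D\in T''$ has an instance with body in $\bar B$ and head outside $\bar B$. That head is $A$, because $\bar B\cup\{A\}$ is a model of $C$ and hence of $D$. Take the tree for $D$ from Lemma 3, and a labelling $\lambda$ that yields this instance.

We will change $\lambda$ into a labelling with yield $A\leftarrow\bar B'$, where $\bar B'$ consists of non-ground atoms and there is no $\sigma$ with $\bar B\sigma\subseteq\bar B'$. Then $\bar B'$ is a model of $C$ but not of $D$, which contradicts $C\models T''$.

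*Case 1: all function symbols have arity at most one.* Choose $n\ge2$ greater than the number of variables in any clause of $S$. Let $\bar B$ consist of all $R(x_i,x_j)$ with $1\le i,j\le n$ and $i\ne j$. A term contains at most one variable, so the labels of any family contain fewer than $n$ variables.

For a variable $y$, consider the non-open nodes whose families contain $y$. Join such a node to its parent if $y$ occurs in the node's own label. This divides these nodes into connected subtrees. Give each subtree its own new variable, and replace $y$ by that variable in the families of the subtree's nodes. The replacement is unambiguous: a label belongs to at most two families, those of its node and of the parent, and if it belongs to both and contains $y$, the two nodes have been joined. Do this for every $y$.

Within each family we have only renamed variables injectively. So the result is a labelling, its root is still labelled $A$, and each family still contains fewer than $n$ variables. The open leaves have labels $R(y,y')$, with $y$ and $y'$ distinct variables. Each new variable occurs in exactly the families of one connected subtree.

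Suppose $\bar B\sigma\subseteq\bar B'$. Then $x_1\sigma,\dots,x_n\sigma$ are distinct variables, and any two of them occur in a common family. Their subtrees thus intersect pairwise. By the Helly property of subtrees of a tree, all $n$ subtrees have a common node. The family of that node contains $n$ variables, which is impossible.

*Case 2: some $f$ has arity at least two, but all atoms implied by $T$ are ground.* Put $t_0=x$ and $t_{i+1}=f(t_i,\dots,t_i)$. The *depth* of an occurrence of a term in an atom is the number of function symbols above it. Choose $n\ge2$ such that all occurrences of terms in $S$ have depth less than $n-1$. Let $\bar B$ be the single atom $R(t_n,t_n)$.

The set $J=M_T\cup\{R(t_n,t_n)\}$ is a model of $T$. For if an instance of a clause of $T$ has its body in $J$, that body lies in $M_T$, since it does not contain $R$. The head is then implied by $T$, so it is ground and belongs to $M_T$. Hence $J$ is also a model of $S$. By induction from the leaves, all labels of $\lambda$ lie in $J$.

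Simultaneously replace all occurrences of $t_1$ in these labels by $x$. In $J$, the term $t_1$ occurs only at depth $n-1$. So in an instance $E_v\tau$ formed by a family, each occurrence of $t_1$ lies inside a term substituted for a variable of $E_v$. Making the same replacement in $\tau$ shows that the family still forms an instance of $E_v$.

We thus have a labelling with root label $A$, in which each open leaf has the label $R(t_{n-1},t_{n-1})$. This atom is non-ground and is not an instance of $R(t_n,t_n)$, as required.

⇐: Tautologies can be removed from a target without changing its meaning, so $T^*$ is a basis by Theorem 2. □

Case 1 uses neither $T\models S$ nor the absence of $R$ from the bodies of $T$. It remains valid if $S$ contains new predicate symbols. So if $L$ has a binary predicate symbol and $M_T\ne\emptyset$, no number of new predicate symbols can replace a function symbol of arity at least two.

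## 6 Arbitrary programs

Now let $L$ be any language and $T$ any program in $L$. By Theorem 3, we must in general extend the language. Let $L^\sharp$ be $L$ with a new unary predicate symbol $K$, and with a new binary function symbol if $L$ has none of arity at least two. Brackets, codes and the generator are now formed in $L^\sharp$. We abbreviate
$$N(t)=K([a,t]),\qquad H(s,t)=K([[a,a],s,t]).$$
No $N$-atom unifies with an $H$-atom.

**Definition 8** For a clause $C=A\leftarrow B_1,\dots,B_k$ of $L$ and a variable $y$ not in $C$, let
$$C^\circ=H(\widehat A,y)\leftarrow H(\widehat B_1,y),\dots,H(\widehat B_k,y).$$
For each predicate symbol $P$ of $L$, with $X=P(x_1,\dots,x_r)$, let
$$\begin{aligned}
\mathit{In}_P&=X\leftarrow H(\widehat X,y),\,N([\widehat X,y]),\\
\mathit{Out}_P&=H(\widehat X,y)\leftarrow X,\,N([\widehat X,y]).
\end{aligned}$$
The program $T^\sharp$ consists of $G(N)$, the clause $K(x)\leftarrow K(x)$, all $\mathit{In}_P$ and $\mathit{Out}_P$, and all $C^\circ$ with $C\in T$. ◇

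This program has at most $|T|+3|L|+10$ clauses. It has no new consequences in the old language:

**Proposition 1** *If $C$ is a clause of $L$ and $T^\sharp\models C$, then $T\models C$.*

**Proof** Let $C=A\leftarrow\bar B$ and suppose $T\not\models C$. Let $J$ be the set of atoms $F$, with predicate symbol in $L$ and arguments in $L^\sharp$, such that $T\models(F\leftarrow\bar B)$. Then $J$ is a model of $T$ that contains $\bar B$ but not $A$.

Extend $J$ by all atoms $N(t)$, and by all atoms $H(\widehat F,t)$ with $F\in J$. The clauses of $G(N)$ are true in this extension, because their heads always are. For $F$ with predicate symbol in $L$, the atom $H(\widehat F,t)$ is true iff $F$ is. Hence $\mathit{In}_P$, $\mathit{Out}_P$ and $D^\circ$ for $D\in T$ are true as well. So the extension is a model of $T^\sharp$ in which $C$ is false. □

The second argument of $H$ is shared by all atoms of $C^\circ$. We can store the variables of a target clause there, and use them to identify variables in different branches of a derivation. This produces the target clause itself, even if it is a tautology. The calculation is given in Appendix A.

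**Theorem 4** *Let $T$ and $T'$ be any programs in $L$. Then $T\models T'$ iff $T'$ is a UD₁-specialization of $T^\sharp$, up to the order and repetition of body atoms.*

In particular, $T$ and $T^\sharp$ imply the same atoms of $B_L$.

## 7 The original specialization problem

So far the target has been implied by $T$. To see what this excludes, consider
$$T=\{P(x,x),\ (P(x,s(y))\leftarrow P(x,y))\},$$
which defines $\le$ on numerals. Let $E^+=\{P(s^n(0),s^{2n}(0))\mid n\ge0\}$, and let $E^-$ contain all other ground instances of $P(x,y)$. The original problem has the solution
$$\{P(0,0),\ (P(s(x),s(s(y)))\leftarrow P(x,y))\}.$$

Yet no program implied by $T$ is correct. Suppose $T'$ were one, without tautologies. By Theorem 1, each of its clauses is subsumed by $P(x,s^k(x))$ for some $k\ge0$, or by $P(x,s^k(y))\leftarrow P(x,y)$ for some $k\ge1$. A clause of the second kind has no ground instance whose body is true in $M_{T'}$, because no two positive examples have the same first argument. A clause of the first kind yields at most one positive example, the one with $n=k$. So $T'$ implies only finitely many positive examples.

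Thus UDS-specialization fails on this problem. UD₁-specialization of $T^\sharp$ solves it, and we can describe exactly which models it reaches.

We use a theorem of Andréka and Németi [AN78]: the graph of any partial computable function on the ground terms of $L$ is defined by a program that may have additional predicate symbols, but has no additional function symbols. Let $I\subseteq B_L$ be recursively enumerable. For each $P$, apply this theorem to the function with constant value $a$ and domain $\{\bar t\mid P(\bar t)\in I\}$. Taking the auxiliary predicate symbols disjoint and defining each $P$ from the corresponding graph, we get a program $W$, with function symbols from $L$, such that $M_W\cap B_L=I$.

**Theorem 5** *Let $T$ be any program in $L$, and let $I\subseteq B_L$. Then some UD₁-specialization $T'$ of $T^\sharp$ satisfies $M_{T'}\cap B_L=I$ iff $I$ is a recursively enumerable subset of $M_T$.*

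**Proof**

⇒: The ground atoms implied by a program form a recursively enumerable set. Since $T^\sharp\models T'$, Proposition 1 gives $I\subseteq M_T$.

⇐: Take $W$ as above, and extend the coding of atoms to its predicate symbols. Let $T'$ consist of three groups of clauses:

1. $C^\circ$, for each $C\in T$.
2. $N(\widehat A)\leftarrow N(\widehat B_1),\dots,N(\widehat B_k)$, for each clause $A\leftarrow B_1,\dots,B_k$ of $W$.
3. $X\leftarrow H(\widehat X,a),N(\widehat X)$, for each $P$ in $L$, where $X=P(x_1,\dots,x_r)$.

The first group is contained in $T^\sharp$, and the second is obtainable by Lemma 2. A clause of the third group is the resolvent of $\mathit{In}_P$ with $N([x,a])\leftarrow N(x)$, so it is obtainable by Lemmas 1 and 2. Hence $T'$ is a UD₁-specialization of $T^\sharp$.

Heads from different groups do not unify. So an atom $A\in B_L$ lies in $M_{T'}$ iff both $H(\widehat A,a)$ and $N(\widehat A)$ do. Consider ground instances over the terms of $L^\sharp$. Those of the first group with $y=a$ are the ground instances of $T$, with each atom $F$ renamed injectively to $H(\widehat F,a)$. Therefore $H(\widehat A,a)\in M_{T'}$ iff $T\models A$. In the same way, $N(\widehat A)\in M_{T'}$ iff $W\models A$. It follows that $M_{T'}\cap B_L=M_T\cap I=I$. □

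**Corollary 2 (Completeness for the original problem)** *Let $T$ be any program in $L$, let $E^+\subseteq M_T$ and let $E^-\subseteq B_L$. If a correct program exists at all, in any language, then some UD₁-specialization $T'$ of $T^\sharp$ is correct and satisfies $M_{T'}\cap B_L\subseteq M_T$.*

**Proof** If $W$ is correct, apply Theorem 5 to $I=\{A\in M_T\mid W\models A\}$. □

The remaining hypothesis cannot be dropped, since some sets of examples have no correct program [NW96a, Corollary 1].

## 8 A new symbol cannot be avoided

One might hope to obtain Corollary 2 inside $L$ with a different rewriting, or with further rules such as folding. We show that this is impossible for all methods which, like those above, have a search space that depends only on $T$.

**Definition 9** An *effective method* over $L$ is a recursively enumerable relation $T\leadsto T'$ between programs in $L$. It is *sound* if $T\leadsto T'$ implies $M_{T'}\subseteq M_T$. ◇

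**Theorem 6** *There is a language $L_0$ such that, for every language $L\supseteq L_0$ and every sound effective method $\leadsto$ over $L$, some instance $T,E^+,E^-$ of the original problem has a solution in $L$, but no solution $T'$ with $T\leadsto T'$.*

**Proof** By [AN78], there is a program $V$ such that $V\models Q(s^e(0),s^n(0))$ iff Turing machine $e$, started on the empty tape, does not halt within $n$ steps. Let $L_0$ consist of $0$, $s$, the symbols of $V$, and a new unary predicate symbol $P$. Put
$$T_e=V\cup\{P(x)\leftarrow Q(s^e(0),x)\},\qquad E^+=\{P(s^n(0))\mid n\ge0\},\qquad E^-=B_L\setminus E^+ .$$
Then $E^+\subseteq M_{T_e}$ iff machine $e$ never halts. In that case the problem $T_e,E^+,E^-$ has the solution $\{P(0),(P(s(x))\leftarrow P(x))\}$.

Call a program *good* if those of its clauses that contain no symbols other than $P$, $s$ and $0$ together imply all of $E^+$. Every correct program is good. Indeed, its least Herbrand model is $E^+$, and this model is generated by ground instances all of whose atoms lie in $E^+$.

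Goodness is decidable. It says that every set of natural numbers which satisfies the clauses in question, when taken as the meaning of $P$, contains all natural numbers. This is a sentence of the monadic second-order theory of $0$ and successor, which is decidable by Büchi's theorem [Büc62].

Suppose the method reaches a solution of every instance that is solvable in $L$. If machine $e$ never halts, then $T_e\leadsto T'$ for some correct, and hence good, program $T'$. Conversely, if $T_e\leadsto T'$ for a good $T'$, then $E^+\subseteq M_{T'}\subseteq M_{T_e}$, so machine $e$ never halts. The set of machines that never halt would thus be recursively enumerable, a contradiction. □

So for languages that contain $L_0$ and a function symbol of arity at least two, the single new symbol of Corollary 2 is the minimum. Nienhuys-Cheng and de Wolf doubted that a specialization technique could reach arbitrary programs with smaller least Herbrand models [NW96a, Section 4]. Theorem 6 confirms this for a fixed language. Theorem 5 shows that a small extension of the language makes all these models reachable.

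## 9 Relation with other work

The closest earlier result is the UDS theorem, and our proofs of Theorems 2 and 4 keep its idea of following an SLD-derivation by unfolding. For unfolding and deletion alone, Boström [Bos95] proved completeness in a special case, with finitely many examples and finitely many refutations of them. Example-guided unfolding of a given overly general program is developed further in [BI99].

Generating hypotheses by expanding auxiliary literals is an established technique. It underlies Cohen's antecedent description grammars [Coh94] and the top theories of TopLog [MST08]. There the grammar expresses a bias chosen by the user. In Theorem 2, the generator consists of consequences of $T$ in the language of $T$, and the resulting search space is, up to equivalence, the whole set of programs implied by $T$. The case of Lemma 2 without body atoms is related to Voronkov's results on computing with non-ground answers [Vor95].

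Theorem 2 also has an analogue in propositional logic. An axiom system is *D-complete* if condensed detachment, which is modus ponens with most general unification, makes the substitution rule unnecessary [HM90, MB96]. Our generator must eliminate the addition of literals as well as substitution.

Representing atoms by terms under a single predicate symbol is a standard device of meta-programming; see [Kow79]. The separation of connected occurrences of a variable, used in Case 1 of Theorem 3, comes from the analysis of Datalog proof trees [CV92].

## 10 Conclusion

Over a finite language, unfolding and clause deletion become complete after one rewriting of the program that does not depend on the examples. If there is a function symbol of arity at least two and the program implies a non-ground atom, redundant clauses in the same language suffice for the restated problem. With one new predicate symbol and at most one new function symbol, the two rules are complete for every program, and for the original problem as well.

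These results describe the search space, and do not provide an efficient strategy for searching it. Another question left open is which programs have a basis when every binary predicate symbol occurs in some body, a case that Theorem 3 does not cover.

## A  A proof of Theorem 4

**Theorem 4** *Let $T$ and $T'$ be any programs in $L$. Then $T\models T'$ iff $T'$ is a UD₁-specialization of $T^\sharp$, up to the order and repetition of body atoms.*

**Proof**

⇒: Let $C=A'\leftarrow\bar B'$ be in $T'$. We show that a clause with head $A'$ and the same set of body atoms is obtainable from $T^\sharp$. All resolution steps below are upon atoms with predicate symbol $K$. Since $K(x)\leftarrow K(x)$ is in $T^\sharp$, Lemma 1 applies to each of them.

Let $z_1,\dots,z_m$ be the variables of $C$, and put $v=[z_1,\dots,z_m,a]$. By Lemma 2, the clause $N([\widehat{A'},v])\leftarrow\bar B'$ is obtainable, and so is the unit clause $N([\widehat F,v])$ for each $F$ in $\bar B'$. Resolving the appropriate clauses $\mathit{In}_P$ and $\mathit{Out}_P$ with these gives the obtainable clauses
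$$C_{\rm in}=A'\leftarrow H(\widehat{A'},v),\bar B'\qquad\text{and}\qquad O_F=H(\widehat F,v)\leftarrow F .$$

If $C$ is a tautology, then $A'$ occurs in $\bar B'$. The resolvent of $C_{\rm in}$ with $O_{A'}$ is $A'\leftarrow A',\bar B'$, and we are done.

Otherwise take $D_0,\dots,D_n$ as in Theorem 1. If $D_j$ is a resolvent of $D_{j-1}$ with $E\in T$, then $D_j^\circ$ is a resolvent of $D_{j-1}^\circ$ with $E^\circ$: use the same mgu, and identify the two copies of $y$. Hence $D_n^\circ$ is obtainable.

Write $D_n=A\leftarrow B_1,\dots,B_k$, standardized apart from $C$. Let $D_n\theta\subseteq C$, where $\theta$ acts only on the variables of $D_n$. For $0\le i\le k$, let $\eta_i$ be the restriction of $\theta$ to the variables of $A,B_1,\dots,B_i$, and put
$$C_i=A'\leftarrow B_1\theta,\dots,B_i\theta,\ H(\widehat B_{i+1}\eta_i,v),\dots,H(\widehat B_k\eta_i,v),\ \bar B'.$$
We show by induction that each $C_i$ is obtainable. The clause $C_0$ is the resolvent of $C_{\rm in}$ with $D_n^\circ$, with mgu $\eta_0\cup\{y/v\}$.

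Suppose $C_{i-1}$ is obtainable. The atom $F=B_i\theta$ occurs in $\bar B'$. Resolve $C_{i-1}$ upon $H(\widehat B_i\eta_{i-1},v)$ with a variant of $O_F$ in which each $z_j$ is renamed to a new variable $z_j'$. We compute an mgu in two stages.

1. Unifying the second arguments of $H$ binds each $z_j'$ to $z_j$. This turns the variant back into $O_F$.
2. It remains to unify $B_i\eta_{i-1}$ with $B_i\theta$. These atoms differ only where the first has a variable $w$ of $D_n$ not bound by $\eta_{i-1}$, and the second has $w\theta$. The terms $w\theta$ contain only variables of $C$. So an mgu binds each such $w$ to $w\theta$.

The second stage extends $\eta_{i-1}$ to $\eta_i$, so the resolvent is $C_i$.

Finally, $C_k=A'\leftarrow B_1\theta,\dots,B_k\theta,\bar B'$ has the same set of body atoms as $C$, because each $B_i\theta$ occurs in $\bar B'$.

⇐: We have $T^\sharp\models T'$, so $T\models T'$ by Proposition 1. □
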